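# TERMINATION AND WORST-CASE COMPLEXITY OF THE NAIVE AUCTION ALGORITHM

Claude

*Autonomous unpublished manuscript*

## Abstract

Bertsekas [Ber92] proved that his modified auction algorithm for shortest paths terminates on feasible problems whose cycles have positive length. That algorithm is the naive auction algorithm run on a special assignment problem. We prove that naive auction terminates on every symmetric assignment problem with a unique optimal solution, for real costs and arbitrary initial prices. We require that no unassigned person be ignored forever and that ties be broken suitably, for example in favor of the object that has gone longest without a bid. Both theorems follow from one explicit bound. For the shortest path algorithm on $N$ nodes, it gives $O(2^N(1+\Delta/\mu))$ iterations, where $\Delta$ is the initial duality gap and $\mu$ is the minimum cycle mean. We show that this is tight up to a constant factor. We also give a necessary and sufficient condition, testable in polynomial time, for all runs of the above kind to terminate on a given feasible symmetric problem.

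## 1. THE MODIFIED AUCTION ALGORITHM

We are given a directed graph with $N$ nodes, real arc lengths $a_{ij}$, an origin $1$, and a destination $t$. Arcs that enter $1$ or leave $t$ are discarded. Following [Ber92], we assume that all cycles have positive length and that $t$ is reachable from $1$. We also assume that the origin has at least two outgoing arcs, and every other node except $t$ at least one.

Let $d_j$ be the shortest distance from $1$ to $j$. Let $\mu$ be the least ratio of the length of a cycle to its number of arcs, with $\mu=\infty$ if there is no cycle. Let $A(i)$ consist of the end nodes of the arcs leaving $i$, together with $i$ itself if $i\ne1$, and put $a_{ii}=0$.

The algorithm of [Ber92] updates a path $P$ and prices $p_j$, $j\neq1$. It starts from $P=(1)$ and prices $p^0$ such that

$$p_i^0\le a_{ij}+p_j^0\qquad\text{for all arcs }(i,j)\text{ with }i\ne1. \tag{1}$$

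**Typical Iteration of the Modified Auction Algorithm**

> Let $i$ be the last node of $P$. Choose $j\in A(i)$ minimizing $a_{ij}+p_j$, taking $j=i$ only if $i$ is the sole minimizer. Set
> $$p_j:=\min_{k\in A(i),\,k\ne j}\{a_{ik}+p_k\}-a_{ij}.$$
> If $j=i$, remove $i$ from $P$ (a *contraction*). Otherwise append $j$ to $P$ (an *extension*), and stop if $j=t$.

Proposition 1 of [Ber92] states that the algorithm stops with a shortest path. Its proof is a limit argument and yields no bound. We improve it in three ways.

(a) We extend termination to every symmetric assignment problem with a unique optimum, with any number of simultaneous bidders, under the two conditions on the run defined in Section 2 (Props. 1 and 2). For integer data and a specific tie rule, the bound is polynomial in the number of persons and the range of the costs and initial prices. The extension also supplies a way to start from prices that violate (1) (Prop. 5).

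(b) We determine the worst-case number of iterations of the modified algorithm up to a constant factor (Props. 3 and 4). It is $\Theta(2^N(1+\Delta/\mu))$, where

$$\Delta=d_t+p_t^0-\min_{j\in A(1)}\{a_{1j}+p_j^0\} \tag{2}$$

is the initial duality gap. On acyclic graphs it is $\Theta(2^N)$.

(c) We characterize the feasible symmetric problems on which every run meeting the two conditions terminates (Prop. 6).

## 2. THE NAIVE AUCTION ALGORITHM

Consider $n$ persons and at least $n$ objects. The problem is *symmetric* if there are exactly $n$ objects. Person $i$ may take an object $j$ from a set $A(i)$, at a real cost $a_{ij}$. An *assignment* is a set of such pairs with no repeated person or object, and it is *complete* if it has $n$ pairs. We assume that $|A(i)|\ge2$ for all $i$ and that a complete assignment exists. Let $C$ be the largest cost minus the smallest.

Given prices $p$, put $\pi_i=\min_{j\in A(i)}\{a_{ij}+p_j\}$, and call the minimizing objects *best* for $i$. An assignment $S$ and prices $p$ satisfy *complementary slackness* (CS) if every assigned person holds a best object. A *run* starts from any pair $(S,p^0)$ satisfying CS, for instance with $S$ empty. It repeats the following iteration until $S$ is complete.

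**Typical Iteration of the Naive Auction Algorithm**

> Select a nonempty set of unassigned persons. Each selected person $i$ chooses a best object $j$, the *target*, and an object $k\in A(i)\setminus\{j\}$ minimizing $a_{ik}+p_k$, the *runner-up*. She bids $a_{ik}+p_k-a_{ij}$ for $j$. Every target is *sold* to one of its highest bidders at the price bid, and its previous owner, if any, becomes unassigned.

A sale may leave the price unchanged. We divide a run into consecutive *rounds*. A round ends as soon as every person who was unassigned at its start has bid. If all unassigned persons bid at every iteration, each iteration is a round.

Our two conditions are as follows.

* A run is *fair* if every round ends.
* A run is *nonrepeating* if, whenever a person bids for $j$ with runner-up $k$, she does not bid for $j$ again until $k$ has been sold. A sale of $k$ in the iteration of her first bid counts.

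An *alternating path* starts at an unassigned person. It moves from a person $i$ to an object of $A(i)$, and from an assigned object to its owner. We record some properties of runs.

(a) Prices never decrease, assigned objects stay assigned, and unassigned objects keep their initial prices. If $i$ bids for $j$ with runner-up $k$, and primes denote values after the iteration, then

$$a_{ij}+p_j\le a_{ik}+p_k\le\pi_i'\le a_{ij}+p_j'. \tag{3}$$

For the winner the last two inequalities are equalities, so CS is preserved. Summing the CS conditions shows that $S$ is a cheapest assignment of its persons to its objects.

(b) No price increases by more than

$$\Gamma_0=2nC+\max_j p_j^0-\min_j p_j^0. \tag{4}$$

Indeed, comparison with a complete assignment gives every bidder an alternating path to an unassigned object, containing at most $n$ objects. By CS, the price of each object on this path exceeds that of the next by at most $C$. The bidder's target therefore has price at most $B=\max_j p_j^0+nC$, so an object priced above $B$ is never sold again. A bid exceeds the largest current price by at most $C$. Hence $\max\{B,\max_j p_j\}$ increases in at most $n$ iterations, each time by at most $C$.

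(c) The *oldest-first rule* chooses as target a best object whose latest sale is earliest, with objects not yet sold coming first. This rule makes every run nonrepeating. After a bid for $j$ with runner-up $k$, and until $k$ is sold, $k$ is at least as good as $j$ by (3), and $j$ has been sold more recently.

(d) The modified algorithm is a run on the *equivalent assignment problem* of [Ber92]. This problem has a person $i'$ for each node $i\ne t$ and an object for each node $j\ne1$, with the sets $A(i)$ and the costs of Section 1. The initial assignment is

$$R_0=\{(i',i)\mid i\ne1,t\}, \tag{5}$$

for which CS is condition (1). Later, $S$ consists of the pairs $(i',j)$ for the arcs of $P$ and the pairs $(i',i)$ for the nodes $i\neq t$ outside $P$. As shown in [Ber92], $P$ stays simple and is a shortest path between its end nodes. This also follows from (a), since a cycle in $S$ or a shorter path would give a cheaper assignment.

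Only one person is unassigned, so each iteration is a round. The run is also nonrepeating. If $i'$ bids for $i$ with runner-up $k$, then $k$ stays at least as good as $i$ until it is sold, and the tie rule excludes $i$. If $i'$ bids for $j\neq i$, she can lose $j$ only through a contraction at $j$. A contraction raises $p_j$ strictly, which makes $j$ worse than her runner-up until the latter is sold.

## 3. RELATION TO EARLIER WORK

Naive auction is used in [Ber81] and [JoV87] to initialize other methods, and it is well known that it can cycle. The recent account [Ber23] calls it conservative auction and attributes its failures, informally, to a "competitive impasse." The deadlocks of Section 6 are a formal version of that idea. The termination theorems that we know for this bidding rule concern shortest paths [Ber91], [CDP92], [Ber92].

The original shortest path auction is known to be nonpolynomial because of short cycles. It becomes strongly polynomial when arcs are deleted during the computation [BPS95]. A version with a positive bidding increment accepts arbitrary initial prices, but in general returns only a nearly shortest path [Ber22]. Our results concern the algorithm with neither device. We do not claim that it competes with polynomial methods.

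We take the uniqueness hypothesis, and the use of the gap $\delta$ between the two best assignments, from Bayati, Shah, and Sharma [BSS08]. They prove that max-product belief propagation converges on complete bipartite graphs in a number of iterations proportional to $n/\delta$ times the largest weight. They also relate it to an auction in which all persons bid at every iteration. Naive auction behaves differently: Prop. 4 rules out any bound polynomial in $n$ and $C/\delta$. The potentials in Section 4 are standard, and the price step in Section 6 is that of the Hungarian method [Kuh55].

## 4. TERMINATION PROOF

Let $R$ be an assignment, not necessarily complete, and let $J$ be its set of objects. If $(i,z)\in R$, we call $i$ the *partner* of $z$. The *exchange graph* of $R$ has node set $J$. For each $(i,z)\in R$ and each $k\in A(i)\cap J$ with $k\ne z$, it has an arc $(z,k)$ of length $a_{ik}-a_{iz}$.

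We say that $R$ has *margin* $\mu$, where $0<\mu<\infty$, if every cycle of this graph has mean length at least $\mu$. A margin exists exactly when $R$ is the unique cheapest assignment of its persons to its objects. We will take $R$ to be the optimal assignment in Prop. 2, and the initial assignment $R_0$ in Prop. 3.

**Proposition 1:** Let $R$ have $\nu$ pairs and margin $\mu$. Suppose that a nonrepeating run completes $T$ rounds, during which no object outside $J$ is assigned and no price increases by more than $\Gamma$.

(a) We have
$$T<3\cdot2^\nu\bigl(1+2\lceil\Gamma/\mu\rceil\bigr).$$

(b) If the costs and initial prices are integers and the oldest-first rule is used, then
$$T\le(2\nu+1)(\nu\Gamma+1).$$

**Proof:** Subtract $\mu$ from every arc length of the exchange graph. No cycle becomes negative, so we may let $y_z$ be the least length of a walk starting at $z$, the trivial walk included. Then

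$$a_{iz}+y_z+\mu\le a_{ik}+y_k,\qquad (i,z)\in R,\quad k\in A(i)\cap J,\quad k\ne z. \tag{6}$$

Define the *level* of $z\in J$ as $\lfloor(p_z-y_z)/\mu\rfloor$, and let $g_s$ be the $s$th smallest level. Each level is nondecreasing and rises by at most $\Lambda=\lceil\Gamma/\mu\rceil$ in total. The same therefore holds for each $g_s$.

For $i,z,k$ as in (6), and any price vectors $p,p'$, we have

$$a_{ik}+p_k\le a_{iz}+p_z'\quad\Longrightarrow\quad \Big\lfloor\frac{p_k-y_k}{\mu}\Big\rfloor<\Big\lfloor\frac{p_z'-y_z}{\mu}\Big\rfloor. \tag{7}$$

The *moments* of a round are the states before and after each of its iterations. An *$s$-block* is a nonempty sequence of consecutive rounds, with a set $Q\subset J$ of $s$ objects, such that at all its moments:

* every object of $Q$ is held by its partner;
* no object of $J\setminus Q$ has a lower level than an object of $Q$.

No object of $Q$ is sold during the block, since a sale changes the owner. Every iteration sells an object of $J$, so there is no $\nu$-block.

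Consider an $s$-block, $s<\nu$, on which $g_{s+1}$ has a constant value $g$. All levels in $J\setminus Q$ are then at least $g$. Choose $z\in J\setminus Q$ with level $g$ at the last moment. By monotonicity, $z$ has level $g$ throughout. Let $i$ be its partner. We make three observations about this block.

(i) *Person $i$ neither holds nor bids for any object other than $z$.* Such an object would be best for her and would lie in $J\setminus Q$. By (7) its level would be less than $g$, which is impossible.

(ii) *The runner-up of any bid by $i$ is not sold during the block.* If it lies in $J$, then (3) and (7) show that its level before the bid is less than $g$. It therefore lies in $Q$ or outside $J$.

(iii) *If a round is not the last of the block, and $i$ bids neither in it nor in the next round, then she holds $z$ at all its moments.* Otherwise, by (i), she is unassigned at some moment. She then remains so until the next round starts, and must bid in that round.

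Consecutive rounds of the kind described in (iii) form an $(s+1)$-block with the set $Q\cup\{z\}$.

To prove (a), note that by (i), (ii), and nonrepetition, person $i$ bids at most once in the block. Delete the last round and, if she bids, the round of her bid and the round before it. At most three rounds are deleted, and what remains consists of at most two $(s+1)$-blocks.

Now start with the $T$ rounds as a single $0$-block. Suppose that after $s$ steps the remaining rounds form $b_s$ disjoint $s$-blocks. Delete the rounds during which $g_{s+1}$ changes, of which there are at most $\Lambda$. This leaves at most $b_s+\Lambda$ blocks on which $g_{s+1}$ is constant. Apply the preceding paragraph to each. We obtain $b_{s+1}\le2(b_s+\Lambda)$, and hence

$$b_s+2\Lambda\le2^s(1+2\Lambda).$$

The step deletes at most $3b_s+4\Lambda\le3\cdot2^s(1+2\Lambda)$ rounds. After $\nu$ steps nothing remains, so $T\le3(2^\nu-1)(1+2\Lambda)$.

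To prove (b), consider an $s$-block in which no price changes, with $z$ and $i$ as above. If $i$ bids, then by (3) her runner-up is also best, and by (ii) it is not sold during the block. The oldest-first rule lets her choose $z$ only if $z$ has not yet been sold in the block. This is therefore her first bid in the block, and by (i) she has been unassigned since the block began. So she can bid only in the first round.

By (iii), deleting the first and last rounds leaves an $(s+1)$-block or nothing. It follows that at most $2\nu$ consecutive rounds can pass without a price change. All prices are integers, so at most $\nu\Gamma$ rounds contain a price change. Thus $T\le\nu\Gamma+2\nu(\nu\Gamma+1)$. **Q.E.D.**

**Proposition 2:** Suppose that a symmetric problem has a unique optimal assignment, and that every other complete assignment costs at least $\delta>0$ more. Then every fair nonrepeating run terminates with the optimal assignment, after at most

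$$9\cdot2^n(1+n\Gamma_0/\delta)$$

rounds. With integer costs, integer initial prices, and the oldest-first rule, it takes at most $(2n+1)(n\Gamma_0+1)$ rounds. For zero initial prices the latter bound is $O(n^3C)$.

**Proof:** Let $R$ be the optimal assignment. A simple cycle of its exchange graph has at most $n$ arcs, and its length is the extra cost of another complete assignment. So $R$ has margin $\delta/n$. Apply Prop. 1 with $\Gamma=\Gamma_0$. A fair run with finitely many rounds terminates, and its final assignment is optimal by CS. **Q.E.D.**

Neither condition on the run can be omitted. Both of the following examples have a unique optimum and start from zero prices.

* Let $A(1)=\{1,2\}$, $A(2)=\{1,3\}$, and $A(3)=\{2,3\}$, with all costs zero except $a_{33}=1$. If person 3 holds object 2, then persons 1 and 2 can take object 1 from each other forever. This run is fair but repeats bids.
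* Let each person $i=1,2,3$ have cost 0 for objects 1 and 2, and cost 1 for object $i+2$. Let persons 4 and 5 accept only objects 1 and 2, at costs $(0,1)$ and $(1,0)$ respectively. If persons 4 and 5 never bid, the other three compete for objects 1 and 2 forever, under any tie rule.

## 5. COMPLEXITY OF THE SHORTEST PATH ALGORITHM

We return to the setting of Section 1. The exchange graph of $R_0$ is the given graph with nodes $1$ and $t$ removed. So $R_0$ has the minimum cycle mean $\mu$ as a margin, and has every margin if $\mu=\infty$. Proposition 1 and the bound (4) already imply the termination theorem of [Ber92]. We now replace $\Gamma_0$ by the duality gap.

**Proposition 3:** Under the assumptions of Section 1, the modified auction algorithm terminates with a shortest path after at most

$$9\cdot2^{N-2}(1+\Delta/\mu)$$

iterations.

**Proof:** Put $p_1^0=\min_{j\in A(1)}\{a_{1j}+p_j^0\}$. Replace $a_{ij}$ by $a_{ij}+p_j^0-p_i^0$, and $p_j$ by $p_j-p_j^0$. This changes neither the choices of the algorithm nor the cycle means. We may thus assume that the lengths are nonnegative, the initial prices are zero, and $d_t=\Delta$. Nodes not reachable from $1$ are never examined and are ignored below.

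Let $i\ne t$ be the last node of $P$. By CS and $p_t=0$, the sum of all the $\pi$'s minus the sum of all prices equals $d_i+\pi_{i'}$. This difference is a lower bound on the cost of every complete assignment, so

$$d_i+\pi_{i'}\le\Delta. \tag{8}$$

Write $f_j=d_j+p_j$ and $r_{ij}=d_i+a_{ij}-d_j\ge0$. The target $j$ minimizes $r_{ij}+f_j$, and by (8) the minimum is at most $\Delta$. Since $P$ remains a shortest path, $r_{ij}=0$. The bid therefore sets

$$f_j:=\min_{k\in A(i),\,k\ne j}\{r_{ik}+f_k\}. \tag{9}$$

Fix $\Delta'>\Delta$. Form an auxiliary problem by giving every node $i\ne t$ an arc to $t$ of length $\min\{a_{it},\Delta'\}$, where $a_{it}=\infty$ for a missing arc. Distances and cycles are unchanged.

We claim that the algorithm can choose the same targets in both problems, with the numbers $\min\{f_j,\Delta'\}$ agreeing throughout. Suppose that they agree before an iteration. Then the numbers $\min\{r_{ik}+f_k,\Delta'\}$ agree for every $k$, including $k=t$ because $d_i\ge0$. The best value is below $\Delta'$, so the sets of best objects coincide. By (9), the agreement persists after the bid.

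In the auxiliary run, $t$ is always available as a runner-up until the last iteration. Hence no price exceeds $\Delta'$ before that iteration. Apply Prop. 1(a) with $R=R_0$, $\nu=N-2$, and $\Gamma=\Delta'$. Including the last iteration, there are at most $3\cdot2^{N-2}(1+2\lceil\Delta'/\mu\rceil)$ iterations.

If $\mu<\infty$, take $\Delta'$ so close to $\Delta$ that $\lceil\Delta'/\mu\rceil\le1+\Delta/\mu$. If $\mu=\infty$, use the margin $\Delta'$. In both cases the stated bound follows. **Q.E.D.**

**Proposition 4:** For all integers $N\ge4$ and $K\ge1$, there is a problem with $N$ nodes, nonnegative integer lengths, zero initial prices, and $\Delta=K\mu$, on which the modified algorithm takes at least

$$2^{N-3}K\ge2^{N-4}(1+\Delta/\mu)$$

iterations. There is also an acyclic problem with $N$ nodes on which it takes at least $2^{N-2}$ iterations.

**Proof:** Let $q=N-4$. The nodes are $1,t,u,v_0,\ldots,v_q$. Give $v_i$ the weight $w_{v_i}=2^i$, and put $w_u=0$. The arcs are as follows:

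* from $1$ to every $j\in\{u,v_0,\ldots,v_q\}$, with length $w_j$;
* from $v_i$ to every $j\in\{u,v_{i+1},\ldots,v_q\}$, with length $w_j$;
* from $u$ to $v_q$, with length $2^{q+1}$;
* from $1$ to $t$, with length $2^qK$.

The only cycle is $(u,v_q,u)$, so $\mu=2^q$ and $\Delta=2^qK$.

Partition the nonnegative integers into classes. The class of $v_i$ consists of the odd multiples of $2^i$, and the class of $u$ of the multiples of $2^{q+1}$. Put $f_j=w_j+p_j$. We claim that for $\lambda=0,\ldots,\Delta$, after $2\lambda$ iterations we have $P=(1)$, and each $f_j$ is the least member of the class of $j$ that is at least $\lambda$.

This holds for $\lambda=0$. Assume it for some $\lambda<\Delta$, and let $j$ be the node whose class contains $\lambda$. At the origin, $j$ is the only best object and the second best value is $\lambda+1$. So $P$ is extended by $j$, and $p_j$ becomes $\lambda+1-w_j$.

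If $j=v_i$, the classes of its successors together contain exactly the multiples of $2^{i+1}$. The best outgoing arc thus has value $\lambda+2^i$, which exceeds $p_j$. A contraction follows and sets $f_j=\lambda+2^{i+1}$.

If $j=u$, the only outgoing arc has value $2^q+f_{v_q}=\lambda+2^{q+1}$, which exceeds $p_j$. A contraction follows and sets $f_u=\lambda+2^{q+1}$.

In both cases $f_j$ moves to the next member of its class, which proves the claim. There are thus at least $2\Delta=2^{N-3}K$ iterations.

For the acyclic problem, take $K=2$ and replace the arc $(u,v_q)$ by an arc $(u,t)$ of the same length. Node $u$ is visited only for $\lambda=0$ during the first $2\Delta$ iterations, and it receives the same price as before. These $2^{N-2}$ iterations are therefore unchanged. **Q.E.D.**

In the first construction, no price exceeds $(K+2)\mu$ during the first $2\Delta$ iterations. So Prop. 1(a) is also tight up to a constant factor. Moreover, the equivalent assignment problem has a unique optimum with $\delta=2^{q+1}$, and for $K=2$ we have $C=\delta$. The factor $2^n$ in Prop. 2 therefore cannot be replaced by a polynomial, or by an exponential with a smaller base.

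When some lengths are negative, prices satisfying (1) are not readily available. The auction itself can produce them.

**Proposition 5:** Under the assumptions of Section 1 on the graph, choose arbitrary prices $p_j$, $j\ne1,t$, and choose $p_t>\max_{j\ne1,t}p_j+nC$. Here $n$ and $C$ refer to the equivalent assignment problem. Remove person $1'$ and start from the empty assignment. Then every fair nonrepeating run terminates with prices satisfying (1).

**Proof:** While $t$ is unassigned, comparison with $R_0$ gives each bidder an alternating path to an unassigned object other than $t$. As in Section 2(b), the first object on this path has price at most $(n-1)C$ above the largest initial price of an object other than $t$. It is thus strictly better than $t$, so $t$ is never sold.

By Prop. 1 with $R=R_0$ and the bound (4), the run terminates. By CS its final assignment is a cheapest assignment of the persons of $R_0$ to the objects of $R_0$, so it equals $R_0$. The CS condition is then (1). **Q.E.D.**

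## 6. A NECESSARY AND SUFFICIENT CONDITION

Consider again a symmetric assignment problem. A *deadlock* is a triple $(S,p,W)$ with the following properties:

* $S$ is incomplete, and $(S,p)$ satisfies CS;
* $W$ is a set of assigned objects;
* every person who is unassigned or holds an object of $W$ has at least two best objects in $W$.

We write $U$ for the set of these persons. A deadlock is *reduced* if every object of $W$ is reached by an alternating path that uses only best choices and only objects of $W$. Discarding the objects not reached in this way turns any deadlock into a reduced one.

**Proposition 6:** For a symmetric problem satisfying the assumptions of Section 2, the following are equivalent.

(i) Every fair nonrepeating run, from every initial pair satisfying CS, terminates.

(ii) There is no deadlock.

(iii) There is no deadlock with exactly one unassigned person.

Condition (iii) can be tested with a number of arithmetic operations polynomial in $n$.

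**Proof:** *(i) implies (ii).* Start from a deadlock, and fix two best objects in $W$ for each person of $U$. At every iteration, let each unassigned person bid for the less recently sold of her two objects, with the other as runner-up. Prices never change, and only persons of $U$ and objects of $W$ take part. This run is infinite and fair, and it is nonrepeating by the argument of Section 2(c).

*(ii) implies (i).* Consider an infinite fair nonrepeating run. By (4), its prices converge to some $\bar p$. Let $W$ be the set of objects sold infinitely often. Call a triple $(i,j,k)$ *recurrent* if $i$ bids infinitely often for $j$ with runner-up $k$. Then $j\in W$, and $k\in W$ by nonrepetition. Taking limits in (3) shows that both objects are best for $i$ at $\bar p$.

From some time on, every bid has a recurrent triple. Let $S$ be the assignment at a later time by which every object of $W$ has been sold again. The owners of objects in $W$ acquired them by recurrent bids. The unassigned persons will make recurrent bids, by fairness. All other persons keep their objects forever, so these objects are best at $\bar p$. Hence $(S,\bar p,W)$ is a deadlock.

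*(iii) is equivalent to (ii).* It suffices to turn a reduced deadlock with $r\ge2$ unassigned persons into a deadlock with $r-1$. Let $s_{ik}=a_{ik}+p_k-\pi_i\geq0$. Let $e_j$ be the least sum of these slacks along an alternating path to $j$, or $\infty$ if there is no such path. Thus $e_j=0$ on $W$. Let $\theta$ be the least $e_j$ over unassigned objects, which is finite by feasibility. Raise each $p_j$ by $\max\{\theta-e_j,0\}$.

We have $e_k\le e_j+s_{ik}$ when $i$ holds $j$, so CS is preserved. We have $e_k\le s_{ik}$ when $i\in U$, so her best objects in $W$ remain best. Also, a path attaining $\theta$ now uses only best choices.

Let $i$ be the last person of $U$ on that path. The objects after her lie outside $W$. Replace the part before her by an alternating path of best choices within $W$, which exists because the deadlock is reduced. Move every person on the resulting path to the next object. The owners of $W$ and the $r-1$ unassigned persons all belong to $U$, so we again have a deadlock.

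*The test.* For each person $u$ and object $z$, solve the problem with $u$ and $z$ deleted. If it is infeasible, skip this pair. Otherwise let $S$ be any optimal solution.

Measure the length of an alternating path by adding the costs of its pairs outside $S$ and subtracting the costs of its pairs in $S$. Since $S$ is optimal, there is no negative alternating cycle. Let $X$ be the set of objects reachable from $u$ while avoiding $z$, and let $\ell_j$ be the shortest distance to $j\in X$.

Put $p_j=-\ell_j$ on $X$, and give $z$ a sufficiently high price. Give the remaining objects optimal dual prices for the subproblem, lowered by a sufficiently large constant. Then $(S,p)$ satisfies CS, because the owners of objects in $X$ accept only objects of $X\cup\{z\}$.

Starting from $W=X$, repeatedly delete an object whose owner has fewer than two best objects in $W$. The result is the largest subset of $X$ in which every owner has two best objects. If $u$ also has two best objects in it, we have found a deadlock.

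Conversely, let $(S',p',W')$ be a deadlock in which $u$ and $z$ are the only unassigned person and object. By CS, $S'$ is optimal for the subproblem. As $S$ has the same cost, $(S,p')$ also satisfies CS. Every person on a cycle of the symmetric difference of $S$ and $S'$ has two best objects on that cycle. Adding the objects of these cycles to $W'$ therefore gives a deadlock with assignment $S$ and prices $p'$. Reduce it, and call its object set $W''$.

The length of an alternating path from $u$ to $j$ is $\pi_u'-p_j'$ plus its total slack at $p'$. Hence $\ell_j=\pi_u'-p_j'$ on $W''$, and $p$ differs from $p'$ by a constant there. Each owner of an object of $W''$ holds a best object at $p$, so her two best objects in $W''$ remain best at $p$. The two best objects of $u$ have value $a_{uj}-\ell_j=0$, which is the least possible. Thus $W''$ survives the deletions, and the test finds a deadlock. **Q.E.D.**

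Proposition 6 gives no bound on the number of rounds. Such a bound remains to be found for deadlock-free problems to which Prop. 1 does not apply.
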